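\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\title{The exact error and phase transition of the $\ell_1$ blind subspace method under arbitrary over-modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the channel order is over-estimated, blind subspace methods determine the channel only up to a scalar filter. This ambiguity can be resolved by minimizing the $\ell_1$ norm. We compute the error of this method for $M$ antennas, a channel of order $L$ and any over-modeling $\delta$, when each tap is Gaussian with probability $\theta$ and zero otherwise. In the noiseless case, the relative $\ell_1$ error is $(\theta-\theta_c)_++o(1/M)$, where $\theta_c=1-x/M$ and $x$ solves $-x-\frac{\pi}{4}\log(1-\frac{4x}{\pi})=M\delta/L$. Below $\theta_c$ the channel is recovered exactly. We only need $M$, $L/M$ and $\theta L$ to be large, so the number of antennas does not have to grow with the channel order. In particular, about $\pi/(4(1-\theta))$ antennas are necessary and sufficient for a channel of density close to one to be identifiable under every over-modeling. For non-sparse channels, the error saturates at $\pi/(4M)$, however large $L$ and $\delta$ are.
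\end{abstract}

\section{Introduction}
Subspace methods identify a single-input multiple-output (SIMO) channel without training \cite{moulines}, but they need its exact order. If the order $L$ is over-estimated by $\delta$, then every vector obtained by passing the channel through a scalar filter of order $\delta$ fits the data equally well \cite{karim}. One may try to estimate the order first, or to change the normalization of the estimate \cite{ayadi}. Another remedy is to select the candidate with the smallest $\ell_1$ norm. Sparsity criteria of this kind have been used in acoustics \cite{lin} and in communications, where simulations show that they make blind methods robust to over-modeling \cite{bey}.

Kammoun \cite{kammoun} set out to explain this robustness. She pointed out that over-modeling pads the channel with zeros, so that even a non-sparse channel should benefit from the $\ell_1$ criterion. She gave a necessary and sufficient condition for identifiability, and a lower bound on its probability for Gaussian taps and $\delta=1$. That bound is close to one only when the number $M$ of antennas is much larger than $L$. It leaves open how much over-modeling the method tolerates, what happens when $M$ is smaller than $L$, and how large the error is when identifiability fails.

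Later work on sparse blind deconvolution does not answer these questions. The guarantees of \cite{wangchi,libresler,qu} concern circular convolutions and need a number of channels that grows at least linearly with their length. Sun and Donoho \cite{sundonoho} found a phase transition for $\ell_1$ inverse filtering of an infinitely long sparse signal, and their finite-length guarantee needs a signal longer than the filter by a logarithmic factor. Zero padding plays no role in these models. Exact thresholds and errors are known for convex programs with independent Gaussian designs \cite{dt,tah}. Here, however, the design is a block-Toeplitz matrix built from the very vector that has to be recovered.

In this work, we answer the three questions for large arrays with a single formula. We show that the relative error equals, to leading order, the amount by which the density of the channel exceeds an explicit critical density. The latter depends on $\delta$ only through $M\delta/L$, and it never falls below $1-\pi/(4M)$. Over-modeling thus does harm until $\delta$ is of order $L/M$, and further over-modeling costs nothing to leading order.

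The result is uniform in $L$ and $\delta$, and this is the main difficulty. When $L$ is exponentially large in $M$, the subchannels nearly vanish together at some frequencies, so we cannot rely on a well-conditioned channel matrix. We use instead an uncertainty principle without logarithmic factors, which holds for all filtered versions of a random channel.

Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the result. The proof is given in Section \ref{sec:prob}, and some numerical values in Section \ref{sec:num}. The technical lemmas are proved in the appendices.

\section{System Model and the $\ell_1$ Subspace Method}
\label{sec:model}
A source is received by $M$ antennas through real impulse responses $h_m=(h_{m,0},\dots,h_{m,L})$, which we extend by zero to $\mathbb{Z}$. We write $h=(h_1,\dots,h_M)$. For a scalar filter $s$ we put $s*h=(s*h_1,\dots,s*h_M)$. The $\ell_1$ norm of such an array is the sum of the moduli of all its entries.

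As in \cite{kammoun}, the noise subspace of the received signal is assumed to be known exactly, and the receiver uses the order $L'=L+\delta$. Suppose that the subchannels have no common zero, that the first and last tap vectors are nonzero, and that the observation window is long enough. The solutions of the subspace equations are then the vectors $s*h$ with $s=(s_0,\dots,s_\delta)$ \cite{karim}. Fixing a nonzero entry of the first tap vector amounts to setting $s_0=1$. The $\ell_1$ subspace method is therefore the linear program
\begin{equation}
\underset{g=(g_1,\dots,g_\delta)}{\text{minimize}}\quad \|h+g*h\|_1 .
\tag{$P_1$}\label{eq:P1}
\end{equation}
Its relative error is
$$
\cE=\max\left\{\frac{\|g*h\|_1}{\|h\|_1}\ :\ g\text{ solves }\eqref{eq:P1}\right\}.
$$
The channel is \emph{identifiable} when $\cE=0$. We make the following assumption.

{\bf A.1} $h_{m,l}=b_{m,l}\gamma_{m,l}$, where the $b_{m,l}$ are Bernoulli with mean $\theta\in(0,1]$, the $\gamma_{m,l}$ are standard Gaussian, and all these variables are independent.

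Up to scaling, $\theta=1$ is the non-sparse model of \cite{kammoun}.

\section{Channel Identifiability and Estimation Error}
\label{sec:main}
The function
\begin{equation}
T(x)=-x-\frac{\pi}{4}\log\Big(1-\frac{4x}{\pi}\Big)
\label{eq:T}
\end{equation}
is an increasing bijection from $[0,\pi/4]$ onto $[0,\infty]$. Let $x_c$ be its inverse, and define the critical density
$$
\theta_c=1-\frac1M\,x_c\Big(\frac{M\delta}{L}\Big).
$$

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there is $M_0$, depending only on $\epsilon$, with the following property. Assume {\bf A.1} and $\min(M,\,L/M,\,\theta L)\ge M_0$, and let $\delta\ge1$ be arbitrary. Then, with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(i)] $\big|\cE-(\theta-\theta_c)_+\big|\le\epsilon/M$;
\item[(ii)] if $\theta\le\theta_c-\epsilon/M$, the channel is identifiable;
\item[(iii)] if $M(1-\theta)\ge\pi/4+\epsilon$, the channel is identifiable for all values of $\delta$ simultaneously.
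\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:prob}.
\end{proof}

\subsection{Channels with some zero taps}
Let $x=M(1-\theta)$ be the mean number of antennas at which a given tap vanishes. If $x<\pi/4$, the largest over-modeling that the method tolerates is $(T(x)+o(1))L/M$. If $x>\pi/4$, it tolerates any over-modeling. In particular, for every $\theta<1$, a number of antennas that depends on neither $L$ nor $\delta$ gives identifiability of long channels with probability $1-\epsilon$.

\subsection{Non-sparse channels}
For $\theta=1$, the theorem gives $M\cE=x_c(M\delta/L)+o(1)$. Hence
$$
\cE\le\frac{\pi/4+o(1)}{M}\quad\text{for every }\delta,
$$
with equality when $\delta\gg L/M$. The method is thus robust in a regime where it is not exact.

{\bf Remark} Under {\bf A.1}, two nonzero subchannels almost surely have no common nonzero root. If the first or last tap vector vanishes, the receiver sees a shorter channel and a larger $\delta$. This has vanishing probability unless $\theta\to0$, and in that case (iii) applies.

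{\bf Remark} The proof gives no usable value of $M_0$. It does not cover arrays of a prescribed small size, supports shared by all antennas, or errors in the estimated subspace.

\section{Probabilistic Analysis}
\label{sec:prob}
\subsection{Notation and standard tools}
Put
$$
N=L+1,\qquad D=N/M,\qquad k=\theta N,\qquad \beta=\sqrt{2/\pi}.
$$
It suffices to prove the theorem along sequences of parameters with $M,D,k\to\infty$. Passing to a subsequence, we assume that $\theta$ converges and that
$$
M(1-\theta)\to x\in[0,\infty],\qquad \delta/D\to t\in[0,\infty].
$$
We write w.h.p. for ``with probability tending to one''. We must show that the channel is identifiable w.h.p. if $x>x_c(t)$, and that $M\cE\to x_c(t)-x$ in probability otherwise. In the first statement we allow $\delta=\infty$, which gives (iii).

A \emph{filter} $g$ is a finitely supported real sequence on the lags $j\ge1$. It is \emph{admissible} if it is supported in $[1,\delta]$. We always write $f=g*h$, and denote by $f^{\le}$ and $f^{>}$ the parts of $f$ at the times $n\le L$ and $n>L$. The support of $h$ is $S$. Let
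$$
\psi(a,u)=|a+u|-|a|-u\sgn(a),\qquad c_j=\sum_{m,l}\sgn(h_{m,l})\,h_{m,l-j}\quad(j\ge1),
$$
where $\sgn(0)=0$. The function $\psi(a,\cdot)$ is convex and $2$-Lipschitz, and
\begin{equation}
\psi(0,u)=|u|,\qquad 0\le\psi(a,u)\le2|u|\one_{|a|\le|u|},\qquad\int_{\mathbb{R}}\psi(a,u)\,da=u^2 .
\label{eq:psi}
\end{equation}
We rescale the objective and expand it as in least absolute deviation regression \cite{pollard}:
\begin{equation}
J(g):=M\Big(\big\|h+\tfrac1Mg*h\big\|_1-\|h\|_1\Big)
=\langle c,g\rangle+\sum_m\sum_{n=0}^L\psi(Mh_{m,n},f_{m,n})+\|f^>\|_1 .
\label{eq:J}
\end{equation}

The Fourier transform is $\hat e(\omega)=\sum_ne_ne^{in\omega}$, and $\|\hat e\|_p$ refers to the normalized measure on the circle. For an array, $|\hat e(\omega)|$ is the Euclidean norm over the antennas. For a random variable we write $\|Y\|_{(p)}=(\E|Y|^p)^{1/p}$. Constants $C$ do not vary along the sequence of parameters. We use four classical facts; see \cite{blm,lt,grafakos}.

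{\bf F.1} For martingale differences $Y_i$ and $p\ge2$, $\|\sum Y_i\|_{(p)}^2\le C_p\sum\|Y_i\|_{(p)}^2$. For independent centered $Y_i$, Rosenthal's inequality gives $\E|\sum Y_i|^p\le C_p(\sum\E|Y_i|^2)^{p/2}+C_p\sum\E|Y_i|^p$. Thus $\|\hat e(\omega)\|_{(p)}\le C_p\sqrt{zN}$ whenever $zN\ge1$ and $e$ has at most $N$ independent centered entries whose moments of every order $p\geq2$ are $O(z)$.

{\bf F.2} A $B$-Lipschitz real function $Y$ of a standard Gaussian vector satisfies $\Prob(|Y-\E Y|>u)\le2e^{-u^2/(2B^2)}$.

{\bf F.3} (M. Riesz) For $1<p<\infty$ and any interval or half-line $I$, $\|\widehat{e\one_I}\|_p\le C_p\|\hat e\|_p$. The same holds for arrays, with a constant independent of $M$.

{\bf F.4} (Symmetrization and contraction) Let $(\chi_i,\varphi_i)$ be independent pairs, where $\chi_i\in\{0,1\}$ and $\varphi_i$ is a $2$-Lipschitz function vanishing at $0$. Let $\zeta_i$ be $\chi_i$ times an independent random sign. For any deterministic set $\mathcal{Y}$ of real vectors,
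$$
\E\sup_{y\in\mathcal{Y}}\Big|\sum_i\big(\chi_i\varphi_i(y_i)-\E\chi_i\varphi_i(y_i)\big)\Big|\le8\,\E\sup_{y\in\mathcal{Y}}|\langle\zeta,y\rangle| .
$$

Let $c^{(m)}$ be the contribution of antenna $m$ to $c$. For deterministic complex weights $\Gamma_j$, $j\ge1$, the sum $\sum_j\Gamma_jc_j^{(m)}=\sum_l\sgn(h_{m,l})(\Gamma*h_m)_l$ is a sum of martingale differences. By {\bf F.1},
\begin{equation}
\Big\|\sum_j\Gamma_jc^{(m)}_j\Big\|_{(p)}\le C_p\sqrt N\,\|\Gamma\|_2 .
\label{eq:cmom}
\end{equation}
The $c_j^{(m)}$ are centered, uncorrelated in $j$ and independent in $m$. For $j\ne j'$ it follows that $\operatorname{Cov}(c_j^2,c_{j'}^2)=M\operatorname{Cov}\big((c_j^{(1)})^2,(c_{j'}^{(1)})^2\big)=O(MN^2)$. Hence, for weights $q_j\ge0$,
\begin{equation}
\E c_j^2=\theta^2M(N-j)_+,\qquad
\operatorname{Var}\Big(\sum_jq_jc_j^2\Big)\le C(MN)^2\Big(\|q\|_2^2+\frac{\|q\|_1^2}{M}\Big).
\label{eq:cvar}
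\end{equation}
The right-hand sides remain upper bounds if $c$ is summed over only some of the antennas.

\subsection{Preliminary results}
The curve \eqref{eq:T} comes from the following profile.

\begin{lemma}\label{lem:profile}
Let $0<X<\pi/4$ and $T=T(X)$. There are continuous functions $\Lambda$ and $y$ on $[0,T]$, with $y$ strictly decreasing from $1$ to $0$, such that
$$
\Lambda(s)=X+\int_0^s\frac1y,\qquad\int_s^T\Lambda^{-2}=\beta^2y(s)^2 .
$$
The function $v=1/(\beta\Lambda)$ satisfies $\int_s^Tv^2=y(s)^2$ and $\int_0^Tv=\beta\big(X+\int_0^Ty\big)$.
\end{lemma}
\begin{proof}
The function $Y(\lambda)=1+\frac\pi4(\frac1\lambda-\frac1X)$ decreases from $1$ to $0$ on $[X,X/(1-4X/\pi)]$, and its integral over this interval is $T(X)$. Define $\Lambda$ by $s=\int_X^{\Lambda(s)}Y$ and put $y=Y(\Lambda)$. Then $\Lambda'=1/y$ and $(y^2)'=-\frac\pi2\Lambda^{-2}$. Finally, by Fubini's theorem, $\int v=\beta\int\Lambda v^2=\beta\big(X+\int y^{-1}y^2\big)$.
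\end{proof}

The next lemma is the uncertainty principle. It bounds the spectrum of a filter in terms of the $\ell_1$ norm of its output, whatever the length of the filter.

\begin{lemma}\label{lem:unc}
There is an absolute constant $C$ such that w.h.p. every filter satisfies $kM\|\hat g\|_{6/5}\le C\|g*h\|_1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:unc}.
\end{proof}

A filter that puts little mass on the padded zeros must be concentrated on small lags. To state this, let $\kappa=1/250$ and $K_0=\lceil NM^{-\kappa}\rceil$, and define
$$
\cN(g)=\frac{\|f\|_1}{M}+\|f^>\|_1,\qquad
\cK=\Big\{g:\ \|\hat g\|_{6/5}\le1,\ \ \|\widehat{g\one_{j\ge K_0}}\|_{8/7}\le M^{-\kappa}\Big\}.
$$
By H\"older's inequality, every sequence $d$ satisfies
\begin{equation}
\sup_{g\in\cK}|\langle d,g\rangle|\le\min\Big(\|\hat d\|_8,\ \|\widehat{d\one_{[1,K_0)}}\|_8+M^{-\kappa}\|\hat d\|_8\Big).
\label{eq:dual}
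\end{equation}

\begin{lemma}\label{lem:tail}
Assume $\lim\theta>0$. There is $C$ such that w.h.p. every filter with $\cN(g)\le N$ belongs to $C\cK$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:tail}.
\end{proof}

We will also replace a sum over a rare set of taps by its mean, although this set depends on $h$.

\begin{lemma}\label{lem:avg}
Let $Z\subset\{1,\dots,M\}\times[0,L]$ be such that the pairs $(\one_Z(m,n),h_{m,n})$ are i.i.d., with a law invariant under $h\mapsto-h$. Let $z=\E\one_Z$, and assume that $z\to0$, $zN\to\infty$ and $\E[\one_Z|h_{m,n}|^p]\le C_pz$ for all $p\geq2$. Let $\varphi(a,\cdot)$ be $2$-Lipschitz with $\varphi(a,0)=0$; it may depend on the parameters. Put $\bar\varphi(u)=\E[\one_Z\varphi(h_{m,n},u)]$ and
$$
\Delta(g)=\sum_{(m,n)\in Z}\varphi(h_{m,n},f_{m,n})-\sum_m\sum_{n=0}^L\bar\varphi(f_{m,n}).
$$
\begin{enumerate}
\item[(a)] If $Z=S$, then $\sup\{|\Delta(g)|:\|\hat g\|_{6/5}\le1\}=o_P(kM)$.
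\item[(b)] If $z=O(1/M)$, then $\sup_{g\in R\cK}|\Delta(g)|=o_P(N)$ for every fixed $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

As in \cite{kammoun,gribonval}, the lower bound on $J$ comes from a dual vector. Ours satisfies the dual equations only approximately, in the spirit of \cite{gross}. Below, $\xi$ is a standard Gaussian variable.

\begin{lemma}\label{lem:cert}
Assume $\lim\theta>0$. Let $\sigma$ be odd, bounded and Lipschitz, with $\E[\xi\sigma(\xi)]>\beta x_c(t)$. There are $\eta>0$ and random arrays $(w_{m,n})$ and $(\xi_{m,n})$ such that:
\begin{enumerate}
\item[(a)] $\langle c,g\rangle-\langle w,f\rangle=o_P(N)$, uniformly over admissible $g\in\cK$;
\item[(b)] w.h.p., $M|w_{m,n}|\le|\sigma(\xi_{m,n})|$ for all $0\le n\le L$, and $|w_{m,n}|\le1-\eta$ for all $n>L$;
\item[(c)] $\frac1{MN}\sum_m\sum_{n=0}^L\Phi(\xi_{m,n})\to\E\Phi(\xi)$ in probability, for each bounded measurable $\Phi$.
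\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:cert}.
\end{proof}

The matching upper bound comes from an explicit filter.

\begin{lemma}\label{lem:upper}
If $x\le x_c(t)$, then $\min J/N\le-\frac\beta2(x_c(t)-x)^2+o_P(1)$, where the minimum is over admissible filters.
\end{lemma}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\emph{Case 1: $\theta\to0$.} Apply Lemma \ref{lem:avg}(a) with $\varphi(a,u)=|u|$, and then Lemma \ref{lem:unc}. Uniformly over all filters,
$$
\|f\one_S\|_1\le\theta\|f\|_1+o_P(kM)\|\hat g\|_{6/5}=o_P(1)\|f\|_1 .
$$
Thus w.h.p. $\|h+f\|_1-\|h\|_1\ge\|f\|_1-2\|f\one_S\|_1\ge\|f\|_1/2$ for every filter. The channel is identifiable for all $\delta$.

\emph{Case 2: $\lim\theta>0$ and $x>x_c(t)$.} Fix numbers $x_c(t)<x_1<x_2<x$. Thin the set of zero taps independently, so as to obtain a set $Z$ of density $x_2/M$. By \eqref{eq:psi} and \eqref{eq:J},
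$$
J(g)\ge J_0(g):=\langle c,g\rangle+\|f\one_Z\|_1+\|f^>\|_1 .
$$
Since $\E|\xi|=\beta$, Lemma \ref{lem:cert} applies to a Lipschitz approximation $\sigma$ of $x_1\sgn(\cdot)$ with $|\sigma|\le x_1$. Together with Lemmas \ref{lem:tail} and \ref{lem:avg}(b), it gives, uniformly over admissible $g$ with $\cN(g)=N$,
$$
J_0(g)\ge\frac{x_2-x_1}{M}\|f^\le\|_1+\eta\|f^>\|_1-o_P(N).
$$
W.h.p. the right-hand side is positive for all such $g$. As $J_0$ is positively homogeneous, $J(g)>0$ for every admissible $g\ne0$.

\emph{Case 3: $x\le x_c(t)$.} Here $\theta\to1$. Put $r_0=x_c(t)-x$ and fix $r>r_0$. Since $\E[|\xi|(x+\beta r|\xi|)]=\beta(x+r)>\beta x_c(t)$, Lemma \ref{lem:cert} applies to some $\sigma$ with $|\sigma(u)|\le x+\beta r|u|$. Fix $A$ with $\beta A\ge\sup|\sigma|+1$.

We use Lemma \ref{lem:avg}(b) with $Z=\{(m,n):M|h_{m,n}|\le A\}$ and $\varphi(a,u)=\psi(Ma,u)$. On $[-A,A]$, the density of $M\gamma_{m,n}$ is $(1+o(1))\beta/(2M)$. Hence $|M\bar\varphi(u)-\Psi(u)|\le o(1)|u|$, where
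$$
\Psi(u)=x|u|+\frac\beta2\int_{-A}^A\psi(a,u)\,da=x|u|+\max_{0\le s\le\beta A}\Big(s|u|-\frac{s^2}{2\beta}\Big).
$$
Fix $\lambda\in[-1,1]$. Taking $s=s_{m,n}:=(|\sigma(\xi_{m,n})|-x+\lambda)_+$ gives
$$
\Psi(u)-|\sigma(\xi_{m,n})|\,|u|\ge\lambda|u|-\frac{s_{m,n}^2}{2\beta}.
$$
By Lemma \ref{lem:cert}(c), the average of the $s_{m,n}^2$ converges to a limit that is at most $\E(\beta r|\xi|+\lambda)^2=\beta^2r^2+2\beta^2r\lambda+\lambda^2$.

Now drop the nonnegative terms of the double sum in \eqref{eq:J} that lie outside $Z$, and apply Lemmas \ref{lem:tail}, \ref{lem:avg} and \ref{lem:cert}. For fixed $R$, uniformly over admissible $g$ with $\cN(g)\le RN$,
\begin{equation}
\frac{J(g)}N\ge\lambda\Big(\frac{\|f^\le\|_1}{MN}-\beta r\Big)+\eta\frac{\|f^>\|_1}{N}-\frac{\beta r^2}2-\frac{\lambda^2}{2\beta}-o_P(1).
\label{eq:lower}
\end{equation}
Take $\lambda=1$ and $R$ large. Then w.h.p. $J>0$ wherever $\cN(g)=RN$. Since $J$ is convex and $J(0)=0$, every minimizer satisfies $\cN(g)<RN$.

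Next use \eqref{eq:lower} with $\pm\lambda$, where $\lambda>0$, and compare with Lemma \ref{lem:upper}. Uniformly over the minimizers,
$$
\Big|\frac{\|f^\le\|_1}{MN}-\beta r\Big|\le\frac{\beta(r^2-r_0^2)}{2\lambda}+\frac\lambda{2\beta}+o_P(1),\qquad\frac{\|f^>\|_1}{MN}=o_P(1).
$$
Letting $r\downarrow r_0$ and then $\lambda\downarrow0$ shows that $\|f\|_1/(MN)\to\beta r_0$ in probability. The solutions of \eqref{eq:P1} are the minimizers of $J$ divided by $M$, and $\|h\|_1/(MN)\to\beta$. Therefore $M\cE\to r_0$. \hfill$\square$

\medskip
{\bf Interpretation :} A filter of unit energy spread over $K$ lags can gain about $\sqrt{MLK}$ from the accidental correlations $c_j$. It pays about $(1-\theta)ML$ on the zeros of the channel and about $MK$ on the padded zeros. The padding alone outweighs the gain once $K\gg L/M$, which is why further over-modeling is harmless. At $K\approx L/M$, a fraction of order $1/M$ of zero taps is needed. If the channel has fewer, the solution moves until the taps that change sign make up the deficit.

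\section{Numerical Values}
\label{sec:num}
Table \ref{tab:x} is computed from \eqref{eq:T}; it is not a simulation. Its second row is both the number of zeros per tap vector needed for identifiability and the limit of $M\cE$ for a non-sparse channel. Saturation is nearly complete at $\delta\approx3L/M$. For small $t$ we have $x_c(t)\sim\sqrt{\pi t/2}$. This corresponds to the error $\sqrt{\pi\delta/(2ML)}$ of least absolute deviation regression with $\delta$ unknowns and $ML$ observations.

\begin{table}[h]
\caption{The critical curve}
\label{tab:x}
\centering
\begin{tabular}{c|ccccccc}
$M\delta/L$ & $0.031$ & $0.16$ & $0.53$ & $1.04$ & $1.68$ & $3.13$ & $\infty$\\\hline
$M(1-\theta_c)$ & $0.2$ & $0.4$ & $0.6$ & $0.7$ & $0.75$ & $0.78$ & $\pi/4$
\end{tabular}
\end{table}

\appendices
\section{Proof of Lemma \ref{lem:unc}}
\label{app:unc}
All constants in this appendix are absolute.

\subsection{Nets that do not depend on the filter length}
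Let $\mu_\alpha$ be the uniform probability on the grid $\alpha+\frac{2\pi}N\mathbb{Z}$ of the circle. Its average over a uniform $\alpha\in[0,2\pi/N)$ is the normalized Lebesgue measure.

Let $\cX(R,n)$ be the set of sums of $n$ terms of the form $(2R/n)\,\iota\, e$, where $\iota\in\{0,\pm1,\pm i\}$ and $e$ is a coordinate vector of $\{1,\dots,M\}\times[0,L]$. Then $|\cX(R,n)|\le\binom{4MN+n}{n}$. For every array $a$ with $\|a\|_1\le R$, every $\alpha$ and every $p\ge2$, there is $a'\in\cX(R,n)$ with
\begin{equation}
\|\hat a-\hat a'\|_{L^p(\mu_\alpha)}\le C_pR/\sqrt n .
\label{eq:maurey}
\end{equation}
Indeed, the folded array $\sum_ja_{m,l+jN}e^{ijN\alpha}$, $0\le l\le L$, has the same transform as $a$ on the grid, and its $\ell_1$ norm is at most $R$. It is therefore the mean of a random vector $2R\iota e$. The average of $n$ independent copies satisfies \eqref{eq:maurey} in $p$-th mean. This is Maurey's empirical method, as used for instance in \cite{rv}.

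\subsection{A lower tail bound}
Let $y$ have independent coordinates with $\E e^{\lambda y_i}\le e^{\lambda^2\nu/2}$ for all $\lambda$. Let $Q(y)=y^{\rm T}Py$ with $0\preceq P\preceq I$, and let $d=\sum_iP_{ii}y_i^2$. Then
\begin{equation}
\Prob\big(Q(y)\le d/2,\ d\ge d_0\big)\le e^{-d_0/(64\nu)} .
\label{eq:lowtail}
\end{equation}
To see this, let $I$ be a set of indices and condition on $y_I=y\one_I$. Since $\|Py_I\|_2^2\le Q(y_I)$,
$$
\E\exp\big(-\lambda\langle y_{I^c},Py_I\rangle-\lambda^2\nu Q(y_I)/2\big)\le1 .
$$
Average over a uniformly random $I$ and use Jensen's inequality. With $Y=Q(y)-d$, we get
$$
\E\exp\big(-\lambda Y/4-\lambda^2\nu(d/4+Y/8)\big)\le1 .
$$
For $\lambda=1/(4\nu)$ and $Y\le-d/2$, the exponent is at least $d/(64\nu)$. This proves \eqref{eq:lowtail}.

Put $\ell=\log(e/\theta)$. For the truncated taps $h_{m,l}\one_{|h_{m,l}|\le A}$ we may take $\nu=4A^2/\ell$. Indeed, $1+\theta(\cosh s-1)\le e^{2s^2/\ell}$ for $s\ge0$. For $s\ge\ell/2$ this follows from $\cosh s\le e^s$, and for $s\le\ell/2$ from $\cosh s-1\le s^2e^s/2$.

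\subsection{Two antennas}
Consider two antennas only. We claim that for large $k$, with probability at least $0.98$,
\begin{equation}
\sqrt k\,\|\hat f\|_{3/2}\le C\|f\|_1\quad\text{for all }f=g*h .
\label{eq:pair}
\end{equation}
Normalize $\|f\|_1=\sqrt k$, so that $|\hat f|\le\sqrt k$. It suffices to show that $\{|\hat f|>u\}$ has measure at most $Cu^{-5/3}$ for every dyadic $u\in[u_0,\sqrt k]$, where $u_0$ is a large constant.

With probability at least $0.99$ we have $\|h_m\|_2^2\ge3k/4$ for $m=1,2$, together with $\sum|h_{m,l}|^{64}\le Ck$ and $\|\hat h\|_{64}\le C\sqrt k$. We work on this event. Let $h^u$ be $h$ with the entries of modulus above $u^{1/32}$ set to zero. Then $\|h-h^u\|_2^2\le Cku^{-31/16}$, and so $\|h_m^u\|_2^2\ge k/2$.

Let $\cX_u=\cX(\sqrt k,\lceil ku^{-7/4}\rceil)$, so that $\log|\cX_u|\le Cku^{-7/4}(\ell+\log u)$. For $a\in\cX_u$ and a given $\alpha$, put
$$
\Omega=\{|\hat a|>u/2\},\qquad\rho=\mu_\alpha(\Omega),\qquad
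Q(y)=\int_\Omega\frac{|\hat y_1\hat a_2-\hat y_2\hat a_1|^2}{|\hat a|^2}\,d\mu_\alpha .
$$
For real $y$ supported in $[0,L]$, Parseval's identity gives $0\le Q(y)\le\|y\|_2^2$. The diagonal part of $Q(y)$ is at least $\rho\min_m\|y_m\|_2^2$.

Call $\alpha$ \emph{bad} if $\rho\ge u^{-5/3}$ and $Q(h^u)\le k\rho/4$ for some $u$ and some $a\in\cX_u$. By \eqref{eq:lowtail}, a given pair $(u,a)$ does this, on our event, with probability at most $\exp(-k\ell u^{-83/48}/512)$. Since $83/48<7/4$, a union bound shows that a given $\alpha$ is bad with probability at most $\exp(-k^{1/8})$, for $u_0$ and $k$ large. By Fubini's theorem and Markov's inequality, w.h.p. the proportion of bad $\alpha$ is at most $1/k\le u^{-2}$.

Fix $f$ and $u$. Outside a proportion $Cu^{-2}$ of values, $\alpha$ is not bad and $\|\hat h\|_{L^{64}(\mu_\alpha)}\le\sqrt k\,u^{1/32}$. For such an $\alpha$, use \eqref{eq:maurey} to choose $a\in\cX_u$ with $\|\hat f-\hat a\|_{L^{64}(\mu_\alpha)}\le Cu^{7/8}$.

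Suppose that $\rho\ge u^{-5/3}$. Then $\sqrt{Q(h)}\ge\sqrt{Q(h^u)}-\|h-h^u\|_2\ge\sqrt{k\rho}/4$. On the other hand, the cross-relation $\hat h_1\hat f_2=\hat h_2\hat f_1$ and H\"older's inequality give
$$
Q(h)\le\frac4{u^2}\int_\Omega|\hat h|^2|\hat f-\hat a|^2\,d\mu_\alpha\le Ck\rho^{15/16}u^{-3/16}\le Ck\rho\,u^{-1/12}.
$$
This is a contradiction for $u_0$ large. Hence
$$
\mu_\alpha\{|\hat f|>u\}\le\rho+\mu_\alpha\{|\hat f-\hat a|>u/2\}\le u^{-5/3}+Cu^{-8}.
$$
Averaging over $\alpha$ proves \eqref{eq:pair}.

\subsection{Conclusion}
Consider a group of eight antennas. W.h.p. each of them has at least $k/2$ nonzero taps. Given such supports and any $\omega$, either the real or the imaginary part of $\hat h_m(\omega)$ is Gaussian with variance at least $k/4$. Thus $|\hat h(\omega)|^2$ stochastically dominates $\frac k4\chi_8^2$, and $\E(\chi^2_8)^{-3}<\infty$.

So, with probability at least $3/4$, we have $\||\hat h|^{-1}\|_6\le C/\sqrt k$ and \eqref{eq:pair} holds for four disjoint pairs of the group. In that case, with all norms taken over the group,
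$$
\|\hat g\|_{6/5}\le\|\hat f\|_{3/2}\,\big\||\hat h|^{-1}\big\|_6\le C\|f\|_1/k .
$$
W.h.p. this holds for at least half of $\lfloor M/8\rfloor$ disjoint groups. Summing over these groups proves the lemma.

\section{Proof of Lemma \ref{lem:tail}}
\label{app:tail}
By Lemma \ref{lem:unc} and scaling, it suffices to show that w.h.p. the bounds $\|\hat g\|_{6/5}\le1$ and $\|f^>\|_1\le N$ imply $g\in\cK$. All estimates below are uniform over such $g$.

Let $h^\circ$ consist of the last $K_0$ taps of $h$. Put $U=\hat h/\sqrt N$, $V=\widehat{h^\circ}/\sqrt N$ and $a=f^>/\sqrt N$. By {\bf F.1}, the functions $U$, $V$ and $V^*U-\theta MK_0/N$ all have $L^p$ norm $O_P(\sqrt M)$, for every fixed $p$. We have
$$
\hat g\,V^*U=V^*\widehat{f^\le}/\sqrt N+V^*\hat a .
$$
The first term on the right is the transform of a sequence supported on the lags $j<K_0$. Restricting to $j\ge K_0$ by {\bf F.3}, we obtain
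\begin{equation}
\theta M^{1-\kappa}\,\|\widehat{g\one_{j\ge K_0}}\|_{8/7}\le C\|V^*\hat a\|_{8/7}+O_P(\sqrt M).
\label{eq:mf}
\end{equation}
Also by {\bf F.3}, $\|\hat a\|_{7/6}\le C\|\hat g\|_{6/5}\|U\|_{42}=O_P(\sqrt M)$.

Since $\|a\|_1\le\sqrt N$, for each $\alpha$ there is $a^\alpha\in\cX:=\cX(\sqrt N,N)$ with $\|\hat a-\widehat{a^\alpha}\|_{L^2(\mu_\alpha)}\le C$. Note that $|\cX|\le(5eM)^N$. On the grid $\alpha$, define $E=\hat a-\widehat{a^\alpha}$ and $\nu=\widehat{a^\alpha}/|\widehat{a^\alpha}|$, with $0/0=0$. Then $\|E\|_2\le C$ and
$$
|V^*\hat a|\le|\hat a|\,|V^*\nu|+2|E|\,|V| .
$$

Fix $\alpha$ and an element of $\cX$, and condition on $S$. The corresponding quantity $\|V^*\nu\|_{L^2(\mu_\alpha)}$ has second moment at most $1$, and it is $N^{-1/2}$-Lipschitz in the Gaussian amplitudes. By {\bf F.2}, its maximum over $\cX$ has second moment at most $C\log M$. Averaging over $\alpha$ gives $\|V^*\nu\|_2=O_P(\sqrt{\log M})$, uniformly in $g$.

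We also have $\|V^*\nu\|_{112}\le\|V\|_{112}=O_P(\sqrt M)$. Interpolation gives $\|V^*\nu\|_{56}=O_P(M^{27/55}\log M)$. Therefore
$$
\|V^*\hat a\|_{8/7}\le\|\hat a\|_{7/6}\|V^*\nu\|_{56}+2\|E\|_2\|V\|_{8/3}=O_P(M^{1-1/110}\log M).
$$
Since $2\kappa<1/110$, the lemma follows from \eqref{eq:mf}.

\section{Proof of Lemma \ref{lem:avg}}
\label{app:avg}
Let $h^+$ agree with $h$ outside $Z$. On $Z$, draw its entries independently from the law of a tap conditioned not to lie in $Z$. Then $h^+$ has i.i.d. symmetric entries with bounded moments, and it is independent of $(Z,h\one_Z)$. The array $e=h-h^+$ is supported on $Z$. Its entries are i.i.d. and symmetric, with moments $O(z)$. Let $\zeta$ be $\one_Z$ multiplied by independent signs.

Let $\|\hat g\|_{6/5}\le R$. Obtain $\hat g'$ from $\hat g\one_{|\hat g|\le z^{-1/4}}$ by subtracting its mean, and put $g''=g-g'$. These are real two-sided sequences with $g'_0=0$. Since $g_0=0$, we have, uniformly in $g$,
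$$
\|\hat g'\|_\infty\le2z^{-1/4},\qquad\|\hat g'\|_{6/5}\le2R,\qquad\|\hat g''\|_{7/6}=o(1).
$$
We treat in turn the three terms of $f=g'*e+g''*e+g*h^+$.

\emph{The term $g'*e$.} By the Cauchy--Schwarz inequality,
\begin{equation}
\E\sup_g\ z\,\|(g'*e)\one_{[0,L]}\|_1\le2z^{3/4}\sqrt N\sum_m\E\|e_m\|_2\le Cz^{1/4}\cdot zMN .
\label{eq:ge}
\end{equation}
For the restriction to $Z$ we decouple by a random splitting, as in \cite{bt}. Let $I$ be a uniformly random subset of $[0,L]$. Since $g'_0=0$, for $0\le n\le L$ we have
$$
(g'*e_m)_n=4\,\E_I\big[\one_{n\notin I}\,(g'*(e_m\one_I))_n\big].
$$
Given $I$ and $e\one_I$, the indicators $\one_Z(m,n)$ with $n\notin I$ are still independent with mean $z$. We apply {\bf F.4} to them, bound the mean as in \eqref{eq:ge}, and use {\bf F.1}:
$$
\E\sup_g\|(g'*e)\one_Z\|_1\le Cz^{5/4}MN+C\,\E\Big\|\sum_m\overline{\widehat{\zeta_m\one_{I^c}}}\ \widehat{e_m\one_I}\Big\|_6
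\le C\big(z^{1/4}+M^{-1/2}\big)zMN .
$$
The function $\bar\varphi$ is $2z$-Lipschitz. So removing $g'*e$ from $f$ changes $\Delta(g)$ by $o_P(zMN)$, uniformly in $g$.

\emph{The term $g''*e$.} We have $\|\hat g''\hat e_m\|_{8/7}\le\|\hat g''\|_{7/6}\|\hat e_m\|_{56}$. By {\bf F.1}, there is a deterministic $\eta\to0$ such that w.h.p. all the arrays $g''*e$ belong to the deterministic set
$$
\mathcal{A}=\Big\{a:\ \sum_m\|\hat a_m\|_{8/7}^2\le\eta^2zMN\Big\}.
$$
This set satisfies $\E\sup_{a\in\mathcal{A}}|\langle\zeta,a\rangle|\le\eta\sqrt{zMN}\,(\sum_m\E\|\hat\zeta_m\|_8^2)^{1/2}=o(zMN)$.

Now condition on $h^+$, and apply {\bf F.4} to the arrays $g*h^++a$ with $a\in\mathcal{A}$. For the class of filters in (a) or in (b), we get
$$
\sup_g|\Delta(g)|=o_P(zMN)+O_P\Big(\E\sup_g|\langle\zeta,g*h^+\rangle|\Big).
$$

\emph{The term $g*h^+$.} In case (a) we have $h^+=0$ and $z=\theta$, so we are done. In case (b), $\langle\zeta,g*h^+\rangle=\langle d,g\rangle$ with $d_j=\sum_{m,n}\zeta_{m,n}h^+_{m,n-j}$. By {\bf F.1}, $\E\|\hat d\|_8\le C\sqrt{zM}\,N\le CN$. Moreover,
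$$
\widehat{d\one_{[1,K_0)}}(\omega)=\sum_{m,n}\zeta_{m,n}Y_{m,n},\qquad Y_{m,n}=\sum_{1\le j<K_0}h^+_{m,n-j}e^{ij\omega},
$$
and $\|Y_{m,n}\|_{(8)}\le C\sqrt{K_0}$. Rosenthal's inequality, applied given $h^+$, yields $\E\|\widehat{d\one_{[1,K_0)}}\|_8\le C\sqrt{zMNK_0}=o(N)$. We conclude by \eqref{eq:dual}.

\section{Proof of Lemma \ref{lem:cert}}
\label{app:cert}
Fix $X\ne\pi/4$ with $x_c(t)<X\le\E[\xi\sigma(\xi)]/\beta$.

\subsection{Sharing the lags among time windows}
We construct $O(\log M)$ intervals $W_i$, with $W_0=[0,L]$ and $W_i\subset(L,2L]$ for $i\ge1$, and deterministic weights $\Gamma_i(j)$, $j\geq1$. Put
$$
\chi_i(j)=\#\{n\in W_i:0\le n-j\le L\},\qquad\rho_i=\sqrt D\,\|\Gamma_i\|_2 .
$$
For some fixed $\eta_1>0$, these objects will satisfy
\begin{gather}
\sum_i\chi_i(j)\Gamma_i(j)=1\quad\text{for }1\le j\le\min(\delta,L),\label{eq:d1}\\
\rho_0\le(1-\eta_1)\frac{\beta X}M,\qquad\sum_{i\ge1}\rho_i\one_{W_i}\le(1-\eta_1)\beta,\label{eq:d2}\\
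\rho_i^2|W_i|\le CD\quad(i\ge1),\qquad\sum_i\frac{\|\Gamma_i\|_\infty^2}{\|\Gamma_i\|_2^2}\to0 .\label{eq:d3}
\end{gather}

We start from a positive continuous function $y$ on an interval $[0,T_1]$, with $y(0)=1$, such that $\Lambda(s)=X+\int_0^s1/y$ satisfies
\begin{equation}
\int_s^{T_1}\Lambda^{-2}\le(1-\eta_0)\beta^2y(s)^2\qquad(0\le s\le T_1)
\label{eq:slack}
\end{equation}
for some $\eta_0>0$. There are two cases.
\begin{itemize}
\item If $X<\pi/4$, choose $t<T_1<T(X)$ and take $y$ from Lemma \ref{lem:profile}. Then $\eta_0=y(T_1)^2$ works.
\item If $X>\pi/4$, take $y(s)=e^{-s/X}$, so that $\Lambda(s)=Xe^{s/X}$. Then $\eta_0=1-\pi/(4X)$ works for every $T_1$. We choose $T_1$ so large that $4/\sqrt{T_1}\le\beta\eta_0/8$.
\end{itemize}

Let $Q$ be a large fixed integer and $n_i=\lfloor iT_1D/Q\rfloor$. For $1\le i\le Q$, put $W_i=(L+n_{i-1},L+n_i]$ and $y_i=y((i-1)T_1/Q)$. For $1\le j\le n_Q$, define
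$$
\Lambda_j=\frac{X\chi_0(j)}{N}+\sum_{i=1}^Q\frac{\chi_i(j)}{Dy_i},\qquad
\Gamma_0(j)=\frac X{N\Lambda_j},\qquad\Gamma_i(j)=\frac{\one_{j>n_{i-1}}}{Dy_i\Lambda_j},
$$
and let these weights vanish for $j>n_Q$. Since $\chi_i(j)=0$ for $j\le n_{i-1}$, the identity \eqref{eq:d1} holds for $j\le n_Q$.

We have $\chi_0(j)=N-j$, and the sum over $i$ is a Riemann sum for $\int_0^{j/D}1/y$. So $\max_j|\Lambda_j-\Lambda(j/D)|$ is eventually as small as we wish, if $Q$ is large. By \eqref{eq:slack}, the windows $W_0,\dots,W_Q$ then satisfy \eqref{eq:d2} with $\eta_1=\eta_0/4$.

If $X<\pi/4$, then eventually $\delta\le n_Q$ and the construction is complete. If $X>\pi/4$, then for each $K=n_Q,2n_Q,4n_Q,\dots$ below $L$ we add the window $(L,L+K]$ with the weight $\one_{(K,2K]}/K$. This extends \eqref{eq:d1} to all $j\le L$. The added windows have $\rho=\sqrt{D/K}$, and these numbers sum to at most $4/\sqrt{T_1}$. So \eqref{eq:d2} holds with $\eta_1=\eta_0/8$.

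The first part of \eqref{eq:d3} is clear. For the second, each weight is comparable to a constant on its support, so the sum is $O(1/D)$.

\subsection{The dual vector}
Split the antennas into $P$ groups of nearly equal size, where $P$ is a large fixed integer. For a group $\cG$, put
$$
c^\cG=\frac1{P-1}\sum_{m\notin\cG}c^{(m)},\qquad a_i=\frac{\Gamma_i\,c^\cG}{\theta|\cG|},
$$
where the product is taken lag by lag. Then $\sum_\cG c^\cG=c$, and $a_i$ is independent of the antennas of $\cG$.

By \eqref{eq:cvar}, \eqref{eq:d3} and Chebyshev's inequality, if $P$ is large, then w.h.p.
\begin{equation}
\|a_i\|_2\le(1+\eta_1/2)\rho_i\quad\text{for all }i\text{ and }\cG .
\label{eq:anorm}
\end{equation}
By \eqref{eq:cmom} and {\bf F.1}, $\|\hat a_i(\omega)\|_{(p)}\le C_p\rho_i$ for every $p$. Put $B=M^{\kappa/4}$, and define the real two-sided sequence $a'_i$ by $\hat a'_i=\hat a_i\one_{|\hat a_i|\le B\rho_i}$. Then $\|a_i'\|_2\le\|a_i\|_2$. Taking $p$ large also gives
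\begin{equation}
\E\|\hat a_i-\hat a'_i\|_8\le C\rho_iM^{-2}.
\label{eq:trunc}
\end{equation}

Extend each $\gamma_m$ to an i.i.d. Gaussian sequence on $\mathbb{Z}$. Put $\sigma_0=\sigma$. For $i\ge1$, let all the $\sigma_i$ equal one odd Lipschitz function with $|\sigma_i|\le1$ and $\E[\xi\sigma_i(\xi)]\ge(1-\eta_1/4)\beta$. For $m\in\cG$, define
$$
\xi^i_{m,n}=\frac{(a_i'*\gamma_m)_n}{\|a'_i\|_2},\qquad
w^i_{m,n}=\one_{W_i}(n)\,\frac{\|a'_i\|_2}{\E[\xi\sigma_i(\xi)]}\,\sigma_i(\xi^i_{m,n}).
$$
If $a'_i=0$, take $\xi^i_{m,n}=\gamma_{m,n}$. Finally, put $w=\sum_iw^i$ and $\xi_{m,n}=\xi^0_{m,n}$.

Statement (b) follows from \eqref{eq:d2} and \eqref{eq:anorm}. Given the antennas outside $\cG$, the sequences $\xi^0_m$, $m\in\cG$, are independent and have standard Gaussian marginals. Statement (c) follows by Chebyshev's inequality.

\subsection{The residual}
Fix $\cG$, and let $\E'$ denote expectation given the antennas outside $\cG$. We have
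$$
\sum_{m\in\cG}\langle w_m^i,f_m\rangle=\langle d^i,g\rangle,\qquad d^i_j=\sum_{m\in\cG}\sum_nw^i_{m,n}h_{m,n-j}.
$$
Regressing $\gamma_{m,n-j}$ on $\xi^i_{m,n}$, as in Bussgang's identity \cite{bussgang}, gives $\E'd^i=\theta|\cG|\,\chi_i\,a'_i$.

If $a'_i$ were replaced by $a_i$, these means would add up to $c^\cG$ on all admissible lags. This follows from \eqref{eq:d1} and the fact that $c^\cG_j=0$ for $j>L$. Now $\chi_i$ is a sum of $|W_i|\le N$ indicators of intervals. By {\bf F.3} and \eqref{eq:trunc}, the replacement changes the transform of $\E'd^i$ by at most $CN/M$ in expected $L^8$ norm. The sum of these errors over $i$ is $o(N)$.

It remains to bound $d^i-\E'd^i$. Its transform is a sum over $m\in\cG$ of the conditionally independent, centered versions of $\hat w^i_m\overline{\hat h_m}$. Conditionally, the Gaussian vector $(a'_i*\gamma_m)\one_{W_i}$ has covariance at most $B^2\rho_i^2I$, and $\hat w_m^i(\omega)$ is an odd, $C\sqrt{|W_i|}$-Lipschitz function of it. By {\bf F.2}, $\|\hat w^i_m(\omega)\|_{(16)}\le CB\rho_i\sqrt{|W_i|}$. Then {\bf F.1} and the Cauchy--Schwarz inequality give
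\begin{equation}
\E\|\hat d^i-\E'\hat d^i\|_8\le CB\rho_i\sqrt{|W_i|\,MN}.
\label{eq:noise}
\end{equation}
For $i=0$, this is $O(BN/\sqrt M)=o(N)$. For $i\ge1$, it is $O(BN)$ by \eqref{eq:d3}.

For $i\ge1$, the window lies beyond $L$, so the lags $j<K_0$ of $d^i$ involve only the last $K_0$ taps of $h$. We repeat \eqref{eq:noise} with these taps in place of $h$ and apply {\bf F.3}. This bounds the restriction to $[1,K_0)$ by $CB\sqrt{NK_0}$. By \eqref{eq:dual},
$$
\E\sup_{g\in\cK}|\langle d^i-\E'd^i,g\rangle|\le CBNM^{-\kappa/2}=CNM^{-\kappa/4}\qquad(i\ge1).
$$
Summing over the $O(\log M)$ windows and the $P$ groups proves (a).

\section{Proof of Lemma \ref{lem:upper}}
\label{app:upper}
If $x=x_c(t)$, take $g=0$. Otherwise fix $x<X<x_c(t)$, put $r=X-x$, and take $T=T(X)<t$, $v$ and $y$ from Lemma \ref{lem:profile}. Define
$$
g_j=-\Gamma_jc_j,\qquad\Gamma_j=\frac{r\,v(j/D)}{N}\,\one_{1\le j\le TD}.
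$$
This filter is eventually admissible. We have $\|\Gamma\|_2\le C/\sqrt{MN}$ and $\|\Gamma\|_1\le C/M$. Since $\theta\to1$, \eqref{eq:cvar} gives, in probability,
\begin{equation}
\frac{\langle c,g\rangle}N\to-r\int_0^Tv,\qquad\|g\one_{j\ge sD}\|_2\to r\,y(s)\quad(0\le s\le T).
\label{eq:glim}
\end{equation}

Write $J(g)=\langle c,g\rangle+\sum_mH_m(g)$, where $H_m\ge0$ collects the remaining terms of \eqref{eq:J} for antenna $m$. By \eqref{eq:psi},
$$
\E\psi(Mh_{m,n},u)\le(1-\theta)|u|+\frac{\beta u^2}{2M}.
$$
For a deterministic filter $a$, the variable $(a*h_m)_n$ is independent of $h_{m,n}$, and it is Gaussian given $S$. Hence
$$
\E H_m(a)\le F(a):=\beta N(1-\theta)\|a\|_2+\frac{\beta D}2\|a\|_2^2+\beta\sum_{n\ge1}\|a\one_{j\ge n}\|_2 .
$$
We show below that, although $g$ depends on $h$,
\begin{equation}
\sum_mH_m(g)\le MF(g)+o_P(N).
\label{eq:HF}
\end{equation}
Given this, \eqref{eq:glim}, the monotonicity of $\|g\one_{j\ge n}\|_2$ in $n$, and Lemma \ref{lem:profile} yield
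$$
\frac{J(g)}N\le-r\int_0^Tv+\beta xr+\frac{\beta r^2}2+\beta r\int_0^Ty+o_P(1)=-\frac{\beta r^2}2+o_P(1).
$$
The lemma follows on letting $X\uparrow x_c(t)$.

To prove \eqref{eq:HF}, split the antennas into groups of size between $\sqrt M$ and $2\sqrt M$. For a group $\cG$, write $g=g^{\rm in}+g^{\rm out}$, where $g^{\rm in}=-\Gamma\sum_{m\in\cG}c^{(m)}$. Put $\lambda=M^{-1/8}$ and $\tilde g=g^{\rm out}/(1-\lambda)$. By convexity, for $m\in\cG$,
$$
H_m(g)\le H_m(\tilde g)+H_m(g^{\rm in}/\lambda).
$$
By \eqref{eq:cmom}, in every $L^p(\Prob)$ we have $\|\tilde g\|_2=O(1)$, $\|g^{\rm in}\|_2=O(M^{-1/4})$ and $\|\tilde g-g\|_2=O(\lambda)$. In particular $\E|F(\tilde g)-F(g)|=o(D)$.

\emph{The term $H_m(\tilde g)$.} Given $\tilde g$, these variables are independent for $m\in\cG$, with mean at most $F(\tilde g)$. Put $A=M^{1/12}$. The terms with $n\le L$ and $|(\tilde g*h_m)_n|>A$ have total mean $O(D/A)$. The other terms add up to at most
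$$
2A\,\#\{0\le n\le L:M|h_{m,n}|\le A\}+\|(\tilde g*h_m)^>\|_1 ,
$$
which is $O(A^2D)$ in $L^2(\Prob)$. So $\sum_{m\in\cG}H_m(\tilde g)$ differs from its conditional mean by $O(M^{1/4}A^2D+\sqrt MD/A)$ in $L^1(\Prob)$. The sum of these deviations over all groups is $O(NM^{-1/12})$.

\emph{The term $H_m(g^{\rm in}/\lambda)$.} Fix $m\in\cG$ and $n$, and write $h_l=h_{m,l}$ and $\varepsilon_l=\sgn(h_l)$. We claim that
\begin{equation}
(g^{\rm in}*h_m)_n=Y_0+\varepsilon_nY_1+h_nY_2,
\label{eq:Y}
\end{equation}
where $(Y_0,Y_1,Y_2)$ is independent of $h_n$ and $\|Y_i\|_{(2)}\le CM^{-1/4}$.

The other antennas of $\cG$ contribute $O(M^{-1/4})$ to $Y_0$, by independence. Antenna $m$ contributes $-\sum_{j,l}\Gamma_j\varepsilon_lh_{l-j}h_{n-j}$. The terms with $l=n$ give $\varepsilon_nY_1$, those with $l=n+j$ give $h_nY_2$, and those with $l=n-j$ go into $Y_0$. Each of these three sums is $O(\|\Gamma\|_1)=O(1/M)$ in $L^2(\Prob)$. Every remaining term involves three distinct indices other than $n$. Terms with different index sets are orthogonal, and each set occurs at most six times. Their sum is therefore $O(\sqrt N\|\Gamma\|_2)=O(M^{-1/2})$. This proves \eqref{eq:Y}.

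Put $U=2(|Y_0|+|Y_1|)/\lambda$ and $V=2Y_2/\lambda$. Both are $O(M^{-1/8})$ in $L^2(\Prob)$. For $n\le L$, convexity and \eqref{eq:psi} give
$$
\psi\big(Mh_n,(g^{\rm in}*h_m)_n/\lambda\big)\le U\one_{M|h_n|\le U}+|h_nV|\one_{|V|\ge M}.
$$
Since $\Prob(M|h_n|\le u)\le C(1+u)/M$, the right-hand side has mean at most $C\,\E[U+U^2+V^2]/M=o(1/M)$. At most $TD$ times $n>L$ contribute, each with mean $o(1)$. Hence $\E H_m(g^{\rm in}/\lambda)=o(D)$, uniformly in $m$. Summing over $m$ proves \eqref{eq:HF}.

\end{document}
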